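# A Speed Limit for AI Progress under Adaptive Delegation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the adaptive-delegation model of Huang and Vishnoi, a learner facing a fixed AI either masters a skill or loses it, depending on the initial state. We determine how fast the AI can improve before mastery becomes impossible. Let $L(t)$ be the AI's loss and $\kappa$ the rate at which reliance adapts. Mastery is possible if and only if
$$\int_0^\infty \exp\Big(-2\kappa\int_0^t L(s)\,ds\Big)\,dt<\infty .$$
Otherwise every learner with positive initial reliance loses the skill entirely. The path $L$ need not be monotone or continuous. The critical rate is $L(t)=1/(2\kappa t)$, although an unaided learner's loss falls like $1/t^2$. Thus an AI can deskill a learner who, left alone, would have outperformed it at every moment. We also obtain asymptotically exact formulas for the basin boundary and the time of collapse, uniformly over AI paths. For a broad class of convex losses, the criterion is expressed through the convex conjugate of the loss. Finally, we identify which of three proposed interventions withstand continued AI progress.

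## 1 Introduction

People acquire a skill over years, and the AI systems to which they could delegate it improve over the same years. Huang and Vishnoi [HV] model the learner's side of this process. Practice raises skill, delegation erodes it, and reliance moves toward whichever mode of work performs better. For every fixed imperfect AI, they find a curve separating the learners who reach full skill from those who become fully dependent. In particular, a sufficiently small initial reliance is always safe.

The safe region shrinks as the AI gets better, but a learner inside it is also gaining skill and shedding reliance. When both sides improve, no single phase portrait decides the outcome. This leads to the question: *how fast can an AI improve before no positive level of initial reliance is safe?*

One might expect the learner to be safe whenever unaided learning outpaces the AI. We show that the true limit is much slower, and we compute it exactly.

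**Related work.** The closest work is [HV, Section A.6]. It lets AI skill grow logistically and argues, from frozen phase portraits and simulations, that path dependence remains. Our criterion shows that this is a finite-horizon effect: under logistic growth at any rate, every interior trajectory converges to zero skill. Park, Kim, and Han [PKH] study a related model with fixed AI capability and list growing capability as an extension. Frigerio et al. [FCLL] study bistability in a population of users. Banerjee, Bandyopadhyay, and Singh [BBS] derive a "speed limit," a term we borrow, in a contest where humans and AI invest in lowering their costs. Their limit is a constant amount of progress per round and is set by investment incentives.

Our question is also related to rate-induced tipping [APW, KJ], in which a trajectory follows a stable branch under slow forcing and loses it under fast forcing. Here the branch loses stability in the limit, and slowing a logistic AI by a constant factor never prevents collapse. We use three known ideas: the exponential-weights form of replicator dynamics (see [MS]), the comparison principle applied to this model in [HV], and the explicit integration of scalar cubic equations, familiar from nonautonomous bifurcation theory [LRS].

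**Our contributions.**

- We give a necessary and sufficient condition on the AI's loss path for mastery to be possible. When it holds, a single continuous curve separates mastery from collapse (Theorem 3.1).
- We find a range of rates at which every learner is deskilled and eventually performs worse than without AI (Corollary 3.2).
- We compute the collapse time for small initial reliance (Theorem 3.3). This yields a closed asymptotic form for the basin boundary, in which the whole AI path enters through one number (Corollary 3.4). The formula sharpens [HV] even for a fixed AI.
- We extend the criterion to convex losses (Theorem 4.1), examine noise (Proposition 4.2), and give exact criteria under the three interventions of [HV] (Theorem 6.1).

## 2 Model

**AI paths.** Fix $\bar L<1$. An *AI path* is a measurable function $L:[0,\infty)\to[0,\bar L]$. In the notation of [HV], $L(t)=(1-\theta_a(t))^2$, where $\theta_a$ is the AI's skill. Discrete releases, regressions, and a perfect AI are all allowed.

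**Dynamics.** The learner has skill $\theta$ and delegates a fraction $p$ of tasks. With decay rate $\Delta>0$ and adaptation rate $\kappa>0$,
$$
\dot\theta=\theta(1-\theta)\big((1-p)(1-\theta)-\Delta p\theta\big),\qquad
\dot p=\kappa p(1-p)\big((1-\theta)^2-L(t)\big). \tag{1}
$$
Initial states $(\theta_0,p_0)$ lie in $(0,1)^2$. Solutions are absolutely continuous, and relations involving $L$ hold almost everywhere. Both log-odds have bounded derivatives, so solutions remain interior for all time. We write $x=1-\theta$ for the skill gap and $q=p/(1-p)$ for the delegation odds.

**Outcomes.** A learner *collapses* if $(\theta,p)\to(0,1)$. A learner *masters* the skill if $(\theta,p)\to(1,0)$ and the cumulative independent loss $X(t)=\int_0^t x^2\,ds$ stays bounded, as it does without AI.

To date a collapse, fix any $x_*\in(\sqrt{\bar L},1)$ and put $q_*=2x_*/(\Delta(1-x_*))$. The *collapse time* $\tau\in[0,\infty]$ is the first entry time into
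$$\mathcal T=\{x\ge x_*,\ q\ge q_*\}.$$
Lemma 5.1 shows that the learner collapses exactly when $\tau<\infty$.

**The clock of an AI path.** Define
$$
\Lambda(t)=\int_0^tL\,ds,\qquad E(t)=e^{-\kappa\Lambda(t)},\qquad J(t)=\int_0^tE^2\,ds .
$$
Integrating the delegation equation gives
$$
q(t)=q_0\,E(t)\,e^{\kappa X(t)}. \tag{2}
$$
Thus $E$ measures how much the AI's past errors have suppressed reliance. We call $J$ the *clock* of the path. It runs at unit speed for a perfect AI and slows as the AI's errors accumulate.

## 3 Theoretical results

Whether mastery is possible depends only on whether the clock is bounded.

**Theorem 3.1 (Speed limit and basin partition).** *Consider (1) with any AI path.*

1. *If $J(\infty)=\infty$, every learner collapses.*
2. *If $J(\infty)<\infty$, there is a continuous nondecreasing function $\psi_L:(0,1)\to(0,1)$ such that the learner masters the skill if $p_0<\psi_L(\theta_0)$, collapses if $p_0>\psi_L(\theta_0)$, and does neither if $p_0=\psi_L(\theta_0)$.*

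For constant $L>0$, this recovers the partition in [HV, Theorem 3.2]. The criterion does not involve $\Delta$, so slower forgetting cannot make mastery possible. Every path with $\Lambda(\infty)<\infty$, including every logistic path, falls under the first case.

Following [HV], let $G_\ell(t)$ be the realized loss $(1-p)x^2+pL$ minus the loss of a learner with the same initial skill and $p\equiv0$.

**Corollary 3.2 (Power-law progress).** *Let $L(t)=c(t+t_0)^{-\gamma}$, with $c,t_0,\gamma>0$ and $L(0)<1$. Mastery is possible if and only if $\gamma<1$, or $\gamma=1$ and $c>1/(2\kappa)$. In all other cases every learner collapses, and*
$$G_\ell(t)=(c+o(1))\,t^{-\gamma}-(1+o(1))\,t^{-2}.$$

For $\gamma>2$, the learner loses the skill but eventually performs better than without AI. The long-run loss established for a fixed AI in [HV, Theorem 3.5] is therefore reversed.

For $1<\gamma<2$, the learner loses the skill and eventually performs worse. Without AI, $(1/x)^{\cdot}=\theta\ge\theta_0$. Hence, for $\theta_0$ close to $1$, the unaided learner has lower loss than this AI at every $t\ge0$. With any $p_0>0$, the same learner collapses.

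### 3.1 Analyzing the time to collapse

Associate with the initial state the *budget*
$$
B=\frac{\theta_0^{2\kappa}}{2\kappa\Delta^2p_0^2}.
$$
It does not depend on the AI. For small initial reliance, collapse occurs when the clock reaches the budget.

**Theorem 3.3 (Collapse occurs when the clock meets the budget).** *There is $\bar p>0$, depending only on $\theta_0,\kappa,\Delta,\bar L,x_*$, such that for every $p_0\le\bar p$ and every AI path:*

1. *$J(\tau)\le(1+\sqrt{p_0})B$. In particular, the learner collapses if $J(\infty)>(1+\sqrt{p_0})B$.*
2. *If $J(\infty)\le(1-\sqrt{p_0})B$, the learner masters the skill. Otherwise $J(\tau)\ge(1-\sqrt{p_0})B$.*

If $\Lambda(\infty)<\infty$, then $J(t)\sim e^{-2\kappa\Lambda(\infty)}t$, and so
$$\tau\sim e^{2\kappa\Lambda(\infty)}B\qquad(p_0\to0).$$
For the logistic law $\dot\theta_a=\rho\theta_a(1-\theta_a)$ with $\theta_a(0)=a$, we have $\Lambda(\infty)=(\ln(1/a)-1+a)/\rho$. At $(a,\kappa,\rho)=(0.5,3,0.1)$, the factor multiplying $B$ is about $10^5$. A simulation can therefore display two basins for a very long time.

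**Effect of the AI path on the basin boundary.** When $J(\infty)<\infty$, define the *effective AI loss*
$$
L_{\rm eff}=\frac1{2\kappa J(\infty)}=\frac{\int_0^\infty L\,E^2\,dt}{\int_0^\infty E^2\,dt}.
$$
It is a weighted average of the AI's future losses, and it equals $L$ for a fixed AI.

**Corollary 3.4 (Closed form for the boundary).** *For fixed $\theta,\kappa,\Delta,\bar L$, uniformly over AI paths as $L_{\rm eff}\to0$,*
$$
\psi_L(\theta)=\frac{\theta^{\kappa}\sqrt{L_{\rm eff}}}{\Delta}\,\Big(1+O\big(L_{\rm eff}^{1/4}\big)\Big).
$$

For a fixed AI this gives $\psi(\theta)\sim\theta^\kappa(1-\theta_a)/\Delta$ as $\theta_a\to1$, where [HV] show only that the limit is zero. For $L=c/(t+t_0)$, we have $L_{\rm eff}=(c-\frac1{2\kappa})/t_0$. The safe region therefore vanishes like the square root of the distance to the speed limit.

### 3.2 Overview of the proofs

Put $r=\Delta q$. If skill adjusted instantly, small reliance would give $x\approx r$, and hence $\dot r\approx\kappa r(r^2-L)$. This cubic equation has the solution $E^2/r^2=r_0^{-2}-2\kappa J$, which explains the role of the clock.

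The calculation is only a guide. Skill relaxes at a rate that vanishes near $(1,0)$, and when $L=0$ both eigenvalues there are zero. The relation $x\approx r$ can also fail badly: for a fixed AI, $r$ can decay exponentially while $x$ decays like $1/t$.

For Theorem 3.1 we use two one-sided estimates instead. Before collapse, reliance cannot exceed a constant multiple of the skill gap. Conversely, Fenchel's inequality bounds cumulative loss in terms of reliance. A comparison of two trajectories then excludes a band of intermediate outcomes.

For Theorem 3.3 we prove the integrated relation $X\approx\ln(1/\theta_0)+\int r^2$, with errors independent of the AI path. Its first term produces the factor $\theta_0^{2\kappa}$ in the budget.

## 4 Alternative specifications and robustness

**General losses.** Write the performance loss as $\varphi(x)$ and the decay potential as $g(\theta)$. With a time-scale constant $\mu>0$, the general model of [HV] becomes
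$$
\dot x=\mu x(1-x)(1-p)\big(\Delta q\,g'(1-x)-\varphi'(x)\big),\qquad
(\ln q)^{\cdot}=\kappa\big(\varphi(x)-L\big). \tag{3}
$$
Call $(\varphi,g)$ *admissible* if both lie in $C^1[0,1]\cap C^2(0,1)$ and:

- $g'>0$ on $(0,1]$;
- $\varphi$ is convex, with $\varphi(0)=\varphi'(0)=0$ and $\varphi(1)=1$;
- $x\varphi'(x)\le K\varphi(x)$ on $[0,1]$ for some constant $K$.

These conditions give $x^K\le\varphi(x)\le x\varphi'(x)$. System (1) is the case $\varphi=x^2$, $g=\theta^2$, $\mu=\frac12$. In general we set $X(t)=\int_0^t\varphi(x)\,ds$, so that (2) still holds. Let
$$\varphi^*(s)=\max_{0\le x\le1}\big(sx-\varphi(x)\big),\qquad s\ge0.$$

**Theorem 4.1 (The conjugate loss sets the speed limit).** *Let $(\varphi,g)$ be admissible. If*
$$\int_0^\infty\varphi^*\big(\varepsilon e^{-\kappa\Lambda(t)}\big)\,dt<\infty\quad\text{for some }\varepsilon>0,$$
*then for every $\theta_0$ the learner masters the skill for all sufficiently small $p_0$. Otherwise every learner collapses.*

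For $\varphi=x^z$ with $z>1$, the test is $\int_0^\infty e^{-\kappa z\Lambda/(z-1)}dt<\infty$, and the critical rate is $(z-1)/(z\kappa t)$. Every admissible loss has $0<\varphi^*(s)\le s$ for $s>0$. Hence the critical power-law exponent is $\gamma=1$ for all of them.

**Noisy reliance updates.** Consider (1) with the Itô perturbation of [HV, Section 5.4],
$$dp=\kappa p(1-p)\big((x^2-L)\,dt+\sigma\,dW_t\big).$$

**Proposition 4.2 (Small noise and small reliance).** *Fix any AI path.*

1. *If a learner collapses when $\sigma=0$, its probability of collapse tends to $1$ as $\sigma\to0$.*
2. *For fixed $\sigma>0$ and $\theta_0$, the probability of mastery tends to $1$ as $p_0\to0$.*

Beyond the speed limit, the limits $\sigma\to0$ and $p_0\to0$ therefore do not commute.

## 5 Proofs from Sections 3 and 4

### 5.1 Proof of Theorem 4.1: the integral test

Fix $x_*\in(0,1)$ with $\varphi(x_*)>\bar L$, and set
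$$d=\Delta\min_{[1-x_*,1]}g',\qquad D=\Delta\max_{[0,1]}g',\qquad q_*=2\varphi'(x_*)/d .$$
Define $\mathcal T$ and $\tau$ as before. For (1), these definitions agree with Section 2. The function $\varphi^*$ is convex and nondecreasing with $\varphi^*(0)=0$, so
$$
\varphi^*(Ys)\ge Y\varphi^*(s)\quad(Y\ge1). \tag{4}
$$
Convexity of $\varphi$ and admissibility also give
$$
\varphi^*(\varphi'(x))=x\varphi'(x)-\varphi(x)\le K\varphi(x). \tag{5}
$$

**Lemma 5.1 (Trapping).** *The learner collapses if and only if $\tau<\infty$. In that case $1-p$ decays exponentially.*

*Proof.* In a neighborhood of $\mathcal T$ we have $\varphi(x)>\bar L$, so $q$ increases. On the edge $x=x_*$ of $\mathcal T$, we have $\Delta qg'\ge2\varphi'(x_*)$, so $\dot x>0$. Hence $\mathcal T$ is forward invariant. Inside it, $(\ln q)^{\cdot}\ge\kappa(\varphi(x_*)-\bar L)>0$. For any $x_1<1$, once $p$ is close enough to $1$, $\dot x$ is bounded below by a positive constant on $[x_*,x_1]$. Thus $x\to1$. Conversely, a trajectory converging to $(\theta,p)=(0,1)$ enters $\mathcal T$. ∎

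**Lemma 5.2 (Reliance cannot outrun the skill gap).** *For $t<\tau$, we have $q(t)\le M\varphi'(x(t))$, where*
$$
M=e^{\kappa/b}\max\Big\{\frac2d,\frac{q_0}{\varphi'(x_0)}\Big\},\qquad b=\frac{\mu(1-x_*)d}{d+2\varphi'(1)} .
$$

*Proof.* Put $v=q/\varphi'(x)$, and consider a time before $\tau$ at which $v>2/d$. Then $x<x_*$, since otherwise the state would lie in $\mathcal T$. Therefore $\Delta qg'-\varphi'\ge qd/2$. Also $p=q/(1+q)\ge2\varphi'(x)/(d+2\varphi'(1))$. By (3),
$$\dot x\ge\tfrac12\mu(1-x_*)\,d\,xp\ge b\,x\varphi'(x)\ge b\,\varphi(x).$$
Now suppose $v(t)>2/d$ with $t<\tau$. Let $s$ be the last earlier time with $v\le2/d$, or $s=0$ if there is none. On $[s,t]$, $\varphi'(x)$ is nondecreasing and $\int_s^t\varphi(x)\le1/b$. Since $(\ln q)^{\cdot}\le\kappa\varphi(x)$, we get $v(t)\le e^{\kappa/b}v(s)\le M$. ∎

**Lemma 5.3 (Necessity).** *For $0\le s<\tau$,*
$$\int_s^\tau\varphi^*\Big(\frac{q(s)E(t)}{M\,E(s)}\Big)dt\le\frac K\kappa .$$

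*Proof.* Let $f(t)$ be the argument of $\varphi^*$, and let $Y(t)=e^{\kappa(X(t)-X(s))}\ge1$. By (2) and Lemma 5.2, $\varphi'(x)\ge q/M=Yf$. By (5) and (4),
$$\frac{\dot Y}{Y}=\kappa\varphi(x)\ge\frac\kappa K\varphi^*(Yf)\ge\frac\kappa K\,Y\varphi^*(f).$$
The claim follows because $\int_s^\tau\dot Y/Y^2\,dt\le1$. ∎

For (1), we have $K=2$ and $f\le\varphi'(x)\le2$, so $\varphi^*(f)=f^2/4$. Since $E(s)\le1$, the lemma gives
$$
J(\tau)-J(s)\le\frac{8M^2}{\kappa\,q(s)^2}\qquad(s<\tau). \tag{6}
$$

The next lemma uses only the skill equation.

**Lemma 5.4 (Sufficiency).** *Let $s<T\le\infty$ and $A\ge1+\frac4\mu\ln\frac1{\theta(s)}$. Suppose a measurable function $u$ satisfies, on $[s,T)$,*
$$q(t)\le u(t)e^{\kappa(X(t)-X(s))},\qquad u\le e^{-\kappa A},\qquad\int_s^T\varphi^*(2De^{\kappa A}u)\,dt<\tfrac12 .$$
*Then $X(t)-X(s)<A$ on $[s,T)$.*

*Proof.* As long as $X(t)-X(s)\le A$, we have $q\le e^{\kappa A}u\le1$, and so $\frac12\le1-p\le1$. Fenchel's inequality gives $2Dqx\le\varphi(x)+\varphi^*(2Dq)$. Hence
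$$-(\ln\theta)^{\cdot}\le\mu(1-p)\big(Dqx-\varphi(x)\big)\le\frac\mu2\varphi^*(2Dq)-\frac\mu4\varphi(x).$$
Integrating and using $\theta(t)\le1$,
$$X(t)-X(s)\le\frac4\mu\ln\frac1{\theta(s)}+2\int_s^t\varphi^*(2De^{\kappa A}u)<A .$$
Thus the level $A$ is never reached. ∎

Note that $X(\infty)<\infty$ already implies mastery. Indeed, $x$ is Lipschitz in time and $\varphi(x)\ge x^K$, so $x\to0$. Then $\tau=\infty$, and Lemma 5.2 gives $q\to0$.

*Proof of Theorem 4.1.* If some learner does not collapse, Lemma 5.3 with $s=0$ shows that the integral converges for $\varepsilon=q_0/M$. Conversely, suppose it converges for some $\varepsilon$. By (4), its value tends to $0$ as $\varepsilon\to0$. So for small $q_0$, Lemma 5.4 applies with $s=0$, $T=\infty$, and $u=q_0E$. ∎

### 5.2 Proof of Theorem 3.1: a single curve separates the outcomes

Part 1 follows from (6) with $s=0$. Assume from now on that $J(\infty)<\infty$. Since $E$ is nonincreasing, $E\to0$.

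**Order.** In the variables $(x,p)$, the off-diagonal Jacobian entries of (1) are $x(1-x)(x+\Delta(1-x))$ and $2\kappa p(1-p)x$, as in [HV, Lemma 6.3]. The difference of two solutions thus solves a linear system with bounded coefficients and nonnegative off-diagonal entries. So the flow preserves the coordinatewise order. The collapsing initial states are upward closed in $(x_0,p_0)$, and the mastering ones are downward closed.

**Both sets are open.** A collapsing trajectory enters the interior of $\mathcal T$, and so do nearby trajectories. For a mastering trajectory, put $Z=q_0e^{\kappa X(\infty)}$, $u=2ZE$, and $A=1+8\ln2$. Choose $s$ so large that $\theta(s)>\frac12$ and $u$ satisfies the last two conditions of Lemma 5.4 on $[s,\infty)$. Nearby trajectories have $\theta(s)>\frac12$ and $q_0e^{\kappa X(s)}<2Z$. By (2), they satisfy the first condition too, so they master the skill.

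**Definition of the boundary.** For each $\theta_0$, small $p_0$ gives mastery by Theorem 4.1. The boundary solution with $p\equiv1$ has $\theta\to0$, so solutions with $p_0$ near $1$ enter $\mathcal T$. Hence
$$\psi_L(\theta_0)=\inf\{p_0:\text{the learner collapses}\}$$
lies in $(0,1)$. By order preservation, it is nondecreasing and every larger $p_0$ collapses.

**Every state below the boundary masters the skill.** Take two solutions with the same initial skill and $p_1(0)<p_2(0)<\psi_L(\theta_0)$. Neither collapses, and $x_1\le x_2$. Below, $C$ denotes constants that may depend on these solutions but not on time.

Lemma 5.2 gives $p_i\le q_i\le Cx_i$. With $y=x/\theta$ and $r=\Delta q$, the skill equation reads
$$
(\ln y)^{\cdot}=(1-p)\,\theta\,(r-y). \tag{7}
$$
Since $r_i$ is bounded, so is $y_i$, and hence so is $\ln\theta_i$. Put $\Gamma(x)=x(x+\Delta(1-x))$. Then $(\ln\theta)^{\cdot}=x^2-p\,\Gamma(x)$, which gives
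$$
X_i(t)=\int_0^tp_i\,\Gamma(x_i)\,ds+O(1). \tag{8}
$$
Let $N=X_2-X_1\ge0$. By (2),
$$
\frac{q_2}{q_1}=\frac{q_2(0)}{q_1(0)}\,e^{\kappa N}. \tag{9}
$$
This ratio is bounded away from $1$ and the $q_i$ are bounded, so $p_2\le C(p_2-p_1)$. Since $\Gamma$ is Lipschitz,
$$p_1|\Gamma(x_2)-\Gamma(x_1)|\le Cx_1(x_2-x_1)\le C(x_2^2-x_1^2).$$
Consequently,
$$C^{-1}p_2\Gamma(x_2)\le(p_2-p_1)\Gamma(x_2)\le p_2\Gamma(x_2)-p_1\Gamma(x_1)+C(x_2^2-x_1^2).$$
Integrating and using (8) gives $N\ge\delta X_2-C$ for some $\delta>0$. By (9),
$$q_1^2\le q_2^2\,e^{-2\kappa N}\le C\,x_2^2\,e^{-2\kappa\delta X_2}=C\,\dot X_2\,e^{-2\kappa\delta X_2}.$$
The right side is integrable on $[0,\infty)$, so $\int_0^\infty q_1^2<\infty$. Finally, (8) and Cauchy–Schwarz give
$$X_1(t)\le C+C\int_0^tq_1x_1\,ds\le C+C\sqrt{X_1(t)} .$$
Thus $X_1$ is bounded, and the first learner masters the skill.

**The boundary itself.** A point on the graph of $\psi_L$ is a limit of both mastering and collapsing states. These sets are open and disjoint, so it belongs to neither. Hence $\{p<\psi_L(\theta)\}$ and $\{p>\psi_L(\theta)\}$ are both open, which means that $\psi_L$ is continuous. ∎

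*Proof of Corollary 3.2.* For $\gamma<1$, $\Lambda$ grows like a power of $t$, so $J(\infty)<\infty$. For $\gamma>1$, $\Lambda$ is bounded, so $J(\infty)=\infty$. For $\gamma=1$, $E^2=(1+t/t_0)^{-2\kappa c}$, which is integrable exactly when $2\kappa c>1$. After collapse, the realized loss is $L(t)+O(1-p)$, and $1-p$ is exponentially small. Without AI, $(1/x)^{\cdot}=\theta\to1$, so $x^2\sim t^{-2}$. ∎

### 5.3 Proof of Theorem 3.3: clock and budget

In this subsection, constants depend only on $\theta_0,\kappa,\Delta,\bar L,x_*$, and $p_0$ is sufficiently small in terms of these. Keep $y=x/\theta$ and $r=\Delta q$, and put
$$h=p_0^{2/3},\qquad\eta=h\ln(1/h)=o(\sqrt{p_0}),\qquad t_1=\frac2{\theta_0h},\qquad R(t)=\int_0^tr^2\,ds .$$
We may assume $r_0<h<\min\{x_0\theta_0,\Delta/2,\Delta q_*\}$, which also gives $h<y_0$. Let $S\le\infty$ be the first time at which $r=h$. Up to time $S$, we have $p\le h/\Delta\le\frac12$ and the state lies outside $\mathcal T$.

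**Lemma 5.5 (Cumulative loss at small reliance).** *There is a constant $C$ such that, for finite $t\le S$,*
$$X(t)\le\ln(1/\theta_0)+(1+C\eta)R(t)+C\eta ,$$
*and, if also $t\ge t_1$,*
$$X(t)\ge\ln(1/\theta_0)+(1-C\eta)R(t)-C\eta .$$

*Proof.* Both bounds start from the following form of the skill equation:
$$
(1-p)x^2=(\ln\theta)^{\cdot}+(1-p)\,r\,x\theta. \tag{10}
$$

*Upper bound.* Let $H(y)=\int_0^y\min\{h,s\}\,ds/s$. Because $r\le h$, we have $(r-\min\{h,y\})(r-y)\ge0$. By (7), this says that $r(\ln y)^{\cdot}\ge\frac{d}{dt}H(y)$. Using $x\le y$ and (7) again,
$$(1-p)\,rx\theta\le(1-p)\theta ry=(1-p)\theta r^2-r(\ln y)^{\cdot}\le r^2-\frac d{dt}H(y).$$
Integrating (10) gives $(1-h/\Delta)X\le\ln(1/\theta_0)+R+H(y_0)$. The bound follows since $H(y_0)=h(1+\ln(y_0/h))=O(\eta)$.

*Lower bound.* Let $w=y/r$ and $w_1=1/(1+2\kappa h)$. By (7) and $L\ge0$,
$$(\ln w)^{\cdot}\ge x\big[(1-p)(1/w-1)-\kappa x\big].$$
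If $w\le w_1$, then $x\le y\le r\le h$, and the bracket is nonnegative. Since $w(0)>1$, it follows that $y\ge w_1r$ up to time $S$. Also $y\le y_0$ by (7), because $r\le h<y_0$.

The function $x\theta=y/(1+y)^2$ is unimodal in $y$, so its minimum on $[w_1r,y_0]$ is attained at an endpoint. As $x_0\theta_0>h\ge r$, we obtain $x\theta\ge(1-O(h))r$. Integrating (10),
$$X(t)\ge\ln\big(\theta(t)/\theta_0\big)+(1-O(h))R(t).$$
While $y\ge2h$, equation (7) gives $(1/y)^{\cdot}=(1-p)\theta(1-r/y)\ge\theta_0/4$. Hence $y\le2h$ for $t_1\le t\le S$, and there $\ln\theta\ge-2h$. ∎

*Proof of Theorem 3.3.* Put $k_\pm=2\kappa(1\pm C\eta)$. By (2), $\dot R=r_0^2E^2e^{2\kappa X}$. Also $r_0^2\theta_0^{-2\kappa}=(1+O(p_0))/(2\kappa B)$. Lemma 5.5 therefore yields
$$
\dot R\,e^{-k_+R}\le(1+O(\eta))\frac{E^2}{2\kappa B}\qquad(t\le S), \tag{11}
$$
$$
\dot R\,e^{-k_-R}\ge(1-O(\eta))\frac{E^2}{2\kappa B}\qquad(t_1\le t\le S). \tag{12}
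$$

For part 1, the left side of (12) has integral at most $1/k_-$. Since $E\le1$,
$$J(S)\le t_1+(1+O(\eta))B .$$
If $S=\infty$, then $\tau=S$. If $S<\infty$, then $S<\tau$, and (6) gives $J(\tau)-J(S)=O(h^{-2})$, because $M=2e^{\kappa/b}/d$ for small $p_0$. Both $t_1$ and $h^{-2}$ are $O(hB)$. In either case,
$$J(\tau)\le(1+O(\eta))B\le(1+\sqrt{p_0})B.$$

For part 2, let $T\le\infty$ satisfy $J(T)\le(1-\sqrt{p_0})B$. Integrating (11), for finite $t\le\min\{S,T\}$,
$$e^{-k_+R(t)}\ge1-(1+O(\eta))(1-\sqrt{p_0})\ge\tfrac12\sqrt{p_0}.$$
Lemma 5.5 then gives $e^{2\kappa X(t)}=O(p_0^{-1/2})$. By (2), $r(t)=O(p_0^{3/4})<h/2$. So $r$ does not reach $h$ by time $T$, and these bounds hold for all finite $t\le T$. If we may take $T=\infty$, then $X$ is bounded and the learner masters the skill. Otherwise choose $T$ with $J(T)=(1-\sqrt{p_0})B$, and note that $\tau\ge S\ge T$. ∎

*Proof of Corollary 3.4.* Let $\hat p=\theta_0^\kappa\sqrt{L_{\rm eff}}/\Delta$, so that $B=(\hat p/p_0)^2J(\infty)$, and suppose $\hat p$ is small. The choice $p_0=\hat p(1+\sqrt{\hat p})$ gives $(1+\sqrt{p_0})B<J(\infty)$, hence collapse. The choice $p_0=\hat p(1-\sqrt{\hat p})$ gives $(1-\sqrt{p_0})B>J(\infty)$, hence mastery. Thus $|\psi_L(\theta_0)/\hat p-1|\le\sqrt{\hat p}$. ∎

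### 5.4 Proof of Proposition 4.2: noisy updates

Itô's formula gives
$$d\ln q=\big(\kappa(x^2-L)+\kappa^2\sigma^2(p-\tfrac12)\big)dt+\kappa\sigma\,dW_t .$$

For part 1, choose $T$ at which the noiseless solution has $x>x_*$ and $\ln q>\ln q_*+1$. In the coordinates $(x,\ln q)$, the drift is Lipschitz and the noise is additive. By Grönwall's inequality, the noisy solution satisfies the same inequalities at $T$ with probability tending to $1$. For small $\sigma$, the drift of $\ln q$ in $\mathcal T$ is at least $m=\kappa(x_*^2-\bar L)/2$. The event
$$mt+\kappa\sigma(W_{T+t}-W_T)>-1\quad\text{for all }t\ge0$$
has probability $1-e^{-2m/(\kappa\sigma)^2}\to1$. On the intersection of these events, the state never leaves $\mathcal T$ after $T$, and $q\to\infty$ almost surely. Then $x\to1$ as in Lemma 5.1.

For part 2, let $U(t)=\exp(\kappa\sigma W_t-\kappa^2\sigma^2t/4)$. Almost surely, $U$ is bounded, is square integrable, and tends to $0$. Until the first time $T$ at which $p=\frac14$, we have $q\le q_0Ue^{\kappa X}$. Put $u=q_0U$ and $A=1+8\ln(1/\theta_0)$. With probability tending to $1$ as $p_0\to0$, we have $e^{\kappa A}\sup u\le\frac14$ and $\int_0^\infty\varphi^*(2De^{\kappa A}u)<\frac12$. On this event, Lemma 5.4 gives $X<A$ and $q\le e^{\kappa A}u\le\frac14$ on $[0,T)$. Hence $p\le\frac15$ there, so $T=\infty$. It follows that $X$ is bounded, $x\to0$, and $q\to0$. ∎

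## 6 Interventions

Three interventions are proposed in [HV, Section 7] to enlarge the high-skill basin for a fixed AI. Each modifies the signal $x^2-L$ that drives reliance in (1).

- A *conservative update* with $\alpha\ge1$ replaces the signal by $\min\{x^2-L,\ \alpha(x^2-L)\}$.
- A *delegation penalty* with detection probability $\pi\in(0,1]$ replaces $L$ by $(1-\pi)L+\pi\sqrt L$.
- A *forward-looking cost* replaces $L$ by $L+\lambda$. We allow any measurable $\lambda(t)\ge0$ with $\sup(L+\lambda)<1$.

**Theorem 6.1 (Speed limits under intervention).** *Let $\tilde L$ be $\alpha L$, $(1-\pi)L+\pi\sqrt L$, or $L+\lambda$, respectively. If $\int_0^\infty\exp(-2\kappa\int_0^t\tilde L)\,dt<\infty$, then for every $\theta_0$ the learner masters the skill for all sufficiently small $p_0$. Otherwise every learner collapses.*

*Proof.* In the last two cases $\tilde L$ is an AI path, possibly for a larger $\bar L<1$, and Theorem 3.1 applies. For the conservative update,
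$$\kappa(x^2-\alpha L)\le(\ln q)^{\cdot}\le\min\{\kappa x^2,\ \alpha\kappa(x^2-L)\}.$$
The dynamics near $\mathcal T$ are unchanged, so Lemma 5.1 holds. Lemma 5.2 uses the delegation equation only through $(\ln q)^{\cdot}\le\kappa x^2$. With $E^\alpha$ in place of $E$, the lower bound gives $q/M\ge Yf$ in the proof of Lemma 5.3, which proves necessity. For sufficiency, the upper bound gives $q\le q_0E^\alpha e^{\alpha\kappa X}$. Apply Lemma 5.4 with $\alpha\kappa$ in place of $\kappa$ and $u=q_0E^\alpha$. ∎

The three interventions thus differ sharply in strength.

| Intervention | Mastery is possible for $L=c(t+t_0)^{-\gamma}$ exactly when | Logistic AI |
|---|---|---|
| None | $\gamma<1$, or $\gamma=1$ and $2\kappa c>1$ | all collapse |
| Conservative update | $\gamma<1$, or $\gamma=1$ and $2\alpha\kappa c>1$ | all collapse |
| Delegation penalty | $\gamma<2$, or $\gamma=2$ and $2\pi\kappa\sqrt c>1$ | all collapse |
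| Constant cost $\lambda>0$ | always | mastery is possible |

The first two act by amplifying the AI's errors, so they fail when those errors vanish quickly enough. A delegation cost works even against a perfect AI, and it can be phased out. When $\Lambda(\infty)<\infty$, the schedule $\lambda(t)=c'/(t+t_0)$ makes mastery possible exactly when $c'>1/(2\kappa)$.

## 7 Conclusion, limitations, and future work

Under adaptive delegation, the AI's errors are what keep reliance in check. A learner can retain a skill only if those errors accumulate fast enough, and outperforming the AI in isolation does not suffice. One integral of the AI's loss path decides whether a high-skill basin exists. For small reliance, the same integral gives the size of that basin and the time of collapse.

These are statements about a stylized model, and the collapse times can be very long. The formulas of Section 3.1 are asymptotic and are proved only for squared loss. The integral test concerns the deterministic dynamics, and Proposition 4.2 shows that noise protects sufficiently small reliance. Finding the probability of mastery when noise and initial reliance vanish together remains open, as does the speed limit for reliance rules other than multiplicative updates.
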